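# Estimating the local dependence measure without smoothness: the limit of kernel estimators and the minimax rate under sparse dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—False alarm rates in correlation screening depend on a local dependence measure $J$. For $n$ samples of $p$ variables, Sricharan, Hero and Rajaratnam gave a kernel estimator of $J$ whose mean squared error (MSE) bound, under a smoothness condition, contains the term $p^{-4/n}$. We determine how far this term can be improved when $n\ge3$ is fixed, the samples are i.i.d., and each variable, suitably standardized, has a density below $B(1+|x|)^{-n-1}$. No smoothness is assumed. For independent variables, every U-statistic of fixed order has worst-case MSE at least of order $p^{-4/n}+p^{-1}$, and the kernel estimator attains this. The minimax MSE is nevertheless of order $1/p$ for every $n$. More generally, it is of order $D/p$ when the variables have a dependency graph of degree less than $D$ and bounded pairwise dependence measures. Both upper bounds follow from a smoothing inequality: passing to Z-scores gains half a derivative.

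**Keywords:** Dependence measure, correlation screening, minimax estimation, U-statistics, smoothing inequality.

## I. INTRODUCTION

Suppose that $p$ variables are screened for high correlations using a small number $n$ of samples. Under regularity and weak dependence conditions, the limiting false alarm rate depends on the population through a single number $J$ [2]. It equals 1 for independent normal variables. For other marginals it is unknown even under independence, so it must be estimated before a threshold is set.

Sricharan, Hero and Rajaratnam [1] estimate $J$ by counting close pairs of Z-scores on a sphere of dimension $n-2$. Assuming that the average pairwise Z-score density has bounded gradient, they obtain the MSE bound $O(p^{-4/n}+p^{-1}+\delta_p)$, where $\delta_p$ measures dependence among quadruples. The first term gets worse as samples are added. At $n=20$, a sample size in their gene expression study, it is $p^{-1/5}$.

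For i.i.d. Z-scores, $J$ is an integrated squared density. Over densities with $s$ derivatives in dimension $n-2$, that functional has minimax MSE of order $p^{-8s/(4s+n-2)}+p^{-1}$, attained by second-order U-statistics [3]–[5]. With $s=1$ this improves the exponent to $8/(n+2)$, which still vanishes as $n$ grows. Without smoothness no rate is possible [6].

These results allow arbitrary densities, whereas a Z-score is computed from $n$ i.i.d. numbers. We show that this changes the answer. For independent variables whose standardized densities lie below $B(1+|x|)^{-n-1}$, we obtain the following orders of worst-case MSE.

| Estimators | No smoothness | Gradient condition of [1] |
|---|---|---|
| Any fixed order | exactly $p^{-4/n}+p^{-1}$ | at least $p^{-12/(n+4)}$ |
| Unrestricted | exactly $p^{-1}$ | at most $p^{-1}$ |

On the class without smoothness, no choice of deterministic kernel, bandwidth or fixed order improves the rate of [1]. A minimum distance estimator removes the term $p^{-4/n}$ altogether, and it also handles sparse dependence.

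The closest precedents known to us are the suboptimality of quadratic estimators over sparse Gaussian sequence classes [7], and dimension-free density estimation for mixtures of smooth product densities [8]. Our smoothing proof averages over dilations, in the spirit of Kaufman's projection argument [9] and of velocity averaging [10]. Other borrowed tools are credited where they are used.

Section II gives definitions and Section III states the results. Section IV proves the lower bounds, Section V the smoothing inequality, and Section VI the upper bounds. Section VII concludes.

## II. PRELIMINARIES

### A. Relevant definitions

Fix $n\ge3$. The $n\times p$ data matrix has i.i.d. rows, and its columns are $X_1,\dots,X_p$. Let $H=\{x\in\mathbb R^n:\sum_kx_k=0\}$ and let $S$ be its unit sphere. Densities, inner products and the $L^2$ norm $\|\cdot\|$ on $S$ refer to the uniform probability measure.

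The Z-score $U_i\in S$ is the normalized projection of $X_i$ onto $H$, and $r_{ij}=U_i\cdot U_j$ is the sample correlation. Let $P_0(\theta)\asymp\theta^{n-2}$ be the probability that independent uniform points of $S$ satisfy $|u\cdot v|\ge\cos\theta$. The measure relevant to screening on $|r_{ij}|$ is

$$J=\binom p2^{-1}\sum_{i<j}J_{ij},\qquad J_{ij}=\lim_{\theta\to0}\frac{\Pr(|r_{ij}|\ge\cos\theta)}{P_0(\theta)}.$$

The estimator of [1] is

$$\hat J_\theta=\binom p2^{-1}\sum_{i<j}\frac{1\{|r_{ij}|\ge\cos\theta\}}{P_0(\theta)}.$$

If a variable has density $f$, polar coordinates show that the even part of its Z-score density is

$$g_f(u)=c_n\int_{\mathbb R}\int_{\mathbb R}\prod_{k=1}^nf(a+ru_k)\,|r|^{n-2}\,da\,dr. \tag{1}$$

This function is unchanged by affine transformations of the variable. Write $g_i$ for the function belonging to variable $i$. Averages over shrinking caps converge in $L^2$, so $J_{ij}=\langle g_i,g_j\rangle$ whenever the two variables are independent and $g_i,g_j\in L^2$.

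### B. Models and estimators

Let $\phi$ be the standard normal density. Fix $B\ge9^n$ large enough that $3\phi(x)\le B(1+|x|)^{-n-1}$. For an integer $1\le D\le p$, let $\mathcal M_D$ consist of the populations satisfying the following conditions.

1. After an unknown affine transformation, each variable has a density $f_i(x)\le B(1+|x|)^{-n-1}$.
2. There is an unknown graph on the variables, of maximum degree less than $D$, such that disjoint sets with no edge between them are independent.
3. For every edge, $J_{ij}$ exists and is at most $B$.

The marginals may differ and may be discontinuous. Lemma 3 below shows that the $g_i$ are bounded, so $J$ exists. For suitable $B$, the class $\mathcal M_r$ includes normal populations in which only $r$ variables are correlated, as in the simulations of [1], provided the correlations are bounded away from $\pm1$.

The class $\mathcal M_1$ consists of independent variables. Let $\mathcal M^{\rm Lip}\subset\mathcal M_1$ be the subclass in which the average joint density of $(U_i,U_j)$, $i\ne j$, has gradient bounded by 1.

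An estimator has *order $d$* if it is a sum of functions, each depending on at most $d$ columns and square integrable under i.i.d. standard normal data. The summands may depend on $p$ and on the labels, and may use the raw columns. Thus $\hat J_\theta$ has order 2.

Positive constants $c,C$ depend only on $n$ and $B$. We assume throughout that $p\ge p_0(n,B)$.

## III. MAIN RESULTS

### A. Statements

**Theorem 1.** *Let $2\le d\le p^{1/4}$. Every estimator $\hat J$ of order $d$ satisfies*

$$\text{(a)}\quad\sup_{\mathcal M_1}E(\hat J-J)^2\ge c\,d^{-8}p^{-4/n},\qquad \text{(b)}\quad\sup_{\mathcal M^{\rm Lip}}E(\hat J-J)^2\ge c\,d^{-8}p^{-12/(n+4)}.$$

**Theorem 2.** *For $0<\theta\le1$,*

$$\sup_{\mathcal M_1}E(\hat J_\theta-J)^2\le C\left(\theta^2+p^{-2}\theta^{2-n}+p^{-1}\right).$$

*In particular, $\theta=p^{-2/n}$ gives MSE at most $C(p^{-4/n}+p^{-1})$.*

**Theorem 3.** *There is an estimator $\tilde J$, using only the Z-scores and $n,B,D$, such that*

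$$\sup_{\mathcal M_D}\Pr\left(|\tilde J-J|>Cx\sqrt{D/p}\right)\le e^{-x},\qquad x\ge1. \tag{2}$$

*Moreover, with the infimum taken over all estimators,*

$$cD/p\le\inf_{\hat J}\sup_{\mathcal M_D}E(\hat J-J)^2\le CD/p.$$

Estimators of fixed order therefore lose a power of $p$ on $\mathcal M_1$ when $n\ge5$, and on $\mathcal M^{\rm Lip}$ when $n\ge9$.

### B. Intuition

Suppose that $f$ oscillates at frequencies $m_1,\dots,m_n$, of size $K$ and with sum zero. The integrations in (1) erase the corresponding product oscillation, except on a ridge of width $1/K$ around $\{u:m\cdot u=0\}$. This ridge contributes order $1/K$ to $J$.

The ridge can have any orientation, so a fixed kernel must monitor about $K^{n-2}$ directions in $L^2(S)$. This costs a standard deviation of $K^{(n-2)/2}/p$, which equals $1/K$ at $K=p^{2/n}$.

However, $f$ has only $O(K)$ parameters at this resolution. Searching over them costs a factor $\sqrt K$, while a ridge has norm $K^{-1/2}$. The two factors cancel, leaving an error of order $p^{-1/2}$.

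## IV. LOWER BOUNDS

### A. Reduction to a bilinear form

Let $E_*$ denote expectation for i.i.d. standard normal entries. A column then has the law of $A\mathbf1+RU$, where $A,R,U$ are independent, $A\sim N(0,1/n)$, $U$ is uniform on $S$, and $R$ has density proportional to $|r|^{n-2}e^{-r^2/2}$ on $\mathbb R$. For bounded functions on $\mathbb R^n$, define

$$\Pi\Phi(u)=E\,\Phi(A\mathbf1+Ru),\qquad \mathcal Q(\Phi,\Psi)=\int_S\Pi\Phi\;\Pi\Psi-E_*\Phi\;E_*\Psi.$$

Given $K\ge1$, call $\ell\in C^1(\mathbb R)$ *admissible* if $0\le\ell\le3$, $|\ell'|\le4K$ and $\int\ell\phi=1$. Put $L_\ell(x)=\prod_k\ell(x_k)$, so that $g_{\ell\phi}=\Pi L_\ell$.

The Z-score density of $\ell\phi$ is $E\,L_\ell(A\mathbf1+|R|u)$. It is at most $3^n$ and has gradient at most $CK$. Consider independent variables, at most $q$ of which have densities $\ell\phi$ with admissible $\ell$, the rest being standard normal. Their average pairwise density has gradient at most $C_1Kq/p$. For the two parts of Theorem 1, choose

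$$\text{(a)}\ \ K=p^{2/n},\ q=p;\qquad\text{(b)}\ \ K=p^{2/(n+4)},\ q=\lfloor p/(C_1K)\rfloor. \tag{3}$$

All these populations belong to the relevant class, and $2d^2\le q\le p$ for large $p$.

Let $\varepsilon^2$ be the worst-case MSE of $\hat J$ on that class. We may assume it is finite. Take the Hoeffding decomposition under $E_*$,

$$\hat J=\sum_{|I|\le d}\kappa_I(X_I),$$

in which each $\kappa_I$ has mean zero in each argument. Let $\kappa(x,x')$ be the symmetrization of $\sum_{i<j}\kappa_{ij}(x,x')$, and set

$$\mathcal A(\Phi,\Psi)=E_*[\kappa(X_1,X_2)\Phi(X_1)\Psi(X_2)].$$

Orthogonality gives $\sum_{i<j}E_*\kappa_{ij}^2\le\varepsilon^2$. Hence

$$(E_*\kappa^2)^{1/2}\le p\varepsilon. \tag{4}$$

**Lemma 1.** *For admissible $\ell_1,\ell_2$,*

$$|(\mathcal A-\mathcal Q)(L_{\ell_1},L_{\ell_2})|\le12\,d^4(p/q)^2\varepsilon.$$

*Proof.* We use symmetrization and Markov's polynomial inequality, as in [11]. Let $L$ be a convex combination of $L_{\ell_1}$ and $L_{\ell_2}$. Choose a uniformly random set of $z\le q$ variables. Independently give each chosen variable the density $\ell_1\phi$ or $\ell_2\phi$, with the weights defining $L$, and leave the others standard normal. Writing $(z)_r$ for the falling factorial, the average bias is

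$$P(z)=\sum_{r=0}^d\frac{(z)_r}{(p)_r}\sum_{|I|=r}E_*\Big[\kappa_I\prod_{i\in I}L(X_i)\Big]-1-\frac{(z)_2}{(p)_2}\mathcal Q(L,L).$$

This polynomial has degree at most $d$, and $|P|\le\varepsilon$ on $\{0,\dots,q\}$.

On $[0,q]$, Markov's inequality states that $\|P'\|_\infty\le2d^2\|P\|_\infty/q$. Every point is within $1/2$ of an integer and $q\ge2d^2$, so $\|P\|_\infty\le2\varepsilon$. Applying the inequality twice gives $\|P''\|_\infty\le8d^4\varepsilon/q^2$. Since

$$P(2)-2P(1)+P(0)=\frac2{(p)_2}(\mathcal A-\mathcal Q)(L,L),$$

we obtain $|(\mathcal A-\mathcal Q)(L,L)|\le4d^4(p/q)^2\varepsilon$. Apply this to $L_{\ell_1}$, $L_{\ell_2}$ and their midpoint, and polarize. ∎

### B. Plane waves

For $m\in H$ with $|m|\le4K$, and for $\vartheta\in[0,2\pi]^n$, put

$$\ell^0_\vartheta(x)=1+\frac1{2n}\sum_{k=1}^n\cos(m_kx+\vartheta_k).$$

Both $\ell^0_\vartheta$ and $\int\ell^0_\vartheta\phi$ lie in $[1/2,3/2]$, and their ratio is admissible. Averaging over uniform phases gives

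$$E_\vartheta\Big[e^{-i\sum_k\vartheta_k}\prod_{k=1}^n\ell^0_\vartheta(x_k)\Big]=\frac{n!}{(4n)^n}\Phi_m(x),\qquad\Phi_m(x)=\frac1{n!}\sum_\pi e^{i(\pi m)\cdot x}, \tag{5}$$

where $\pi$ ranges over coordinate permutations. Indeed, a term survives exactly when it contains each phase once, with a plus sign.

Thus $\Phi_m$ is an integral of admissible $L_\ell$ against a complex measure of total variation at most $C$. By bilinearity and Lemma 1,

$$|(\mathcal A-\mathcal Q)(\Phi_m,\Phi_{m'})|\le Cd^4(p/q)^2\varepsilon,\qquad |m|,|m'|\le4K. \tag{6}$$

**Lemma 2.** *Let $m=K\xi$, with $\xi$ uniform on $\{\xi\in H:1\le|\xi|\le2\}$. Let $t$ be independent and uniform on $[1,2]$. For all sufficiently large $K$,*

$$E\,\mathcal Q(\Phi_m,\Phi_{tm})\ge c/K,\qquad |E\,\mathcal A(\Phi_m,\Phi_{tm})|\le Cp\varepsilon K^{-n/2}.$$

*Proof.* Let $\psi(s)=E\cos(sR)$. The derivative of the density of $R$ has bounded variation, so $|\psi(s)|\le C/(1+s^2)$. We have

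$$\mathcal Q(\Phi_m,\Phi_{tm})=\frac1{n!}\sum_\pi\int_S\psi(K\xi\cdot u)\,\psi(tK(\pi\xi)\cdot u)\,du-e^{-(1+t^2)|m|^2/2}.$$

The last term is negligible. The projection of $u$ on a unit vector of $H$ has density proportional to $(1-z^2)^{(n-4)/2}$. Consequently each factor in each integral has $L^1$ norm $O(1/K)$, uniformly in $\xi$ and $t$.

For the identity permutation, $K$ times the integral tends to

$$c|\xi|^{-1}\int_{\mathbb R}\psi(s)\psi(ts)\,ds.$$

This is positive by Plancherel's theorem, since both factors are Fourier transforms of even densities that are positive almost everywhere.

Any other permutation has trace in $[-1,n-3]$ on $H$, so it does not act as a scalar. Hence $\xi$ and $\pi\xi$ are linearly independent for almost every $\xi$. For such $\xi$, the set where both $|\xi\cdot u|$ and $|(\pi\xi)\cdot u|$ are at most $K^{-2/3}$ has measure $O(K^{-4/3})$. Off that set, one factor is $O(K^{-2/3})$ and the other has integral $O(1/K)$. The integral is therefore $o(1/K)$. Dominated convergence proves the first claim.

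For the second claim, let $(\xi',t')$ be an independent copy of $(\xi,t)$. Averaging over permutations is an $L^2$ contraction, so

$$E_*\big|E_{\xi,t}\,\Phi_m(X_1)\Phi_{tm}(X_2)\big|^2\le E\exp\Big(-\tfrac{K^2}2\big(|\xi-\xi'|^2+|t\xi-t'\xi'|^2\big)\Big).$$

Integration in $t$ contributes at most $C/K$. Integration in $\xi$ then contributes at most $CK^{-(n-1)}$. Apply Cauchy–Schwarz and (4). ∎

### C. Proof of Theorem 1

Lemma 2 and (6) give

$$c/K\le C\varepsilon\left(d^4(p/q)^2+pK^{-n/2}\right).$$

With choice (a) in (3), the bracket is at most $2d^4$. Hence $\varepsilon\ge cd^{-4}p^{-2/n}$. With choice (b), it is at most $Cd^4K^2$. Hence $\varepsilon\ge cd^{-4}p^{-6/(n+4)}$. Squaring proves both parts. ∎

### D. The lower bound in Theorem 3

Fix a large $K$ depending only on $n$. Some admissible $\ell$ has $g_{\ell\phi}\not\equiv1$, since otherwise (5) would contradict the first bound of Lemma 2.

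Split the variables into $\lceil p/D\rceil$ blocks of size at most $D$. For each row and each block, draw an independent Bernoulli$(s)$ label. Given the labels, draw the entries independently, from $\ell\phi$ under label 1 and from $\phi$ under label 0.

For variables in different blocks, $J_{ij}$ is a polynomial $Q(s)$ with $Q(0)=1<Q(1)$. Within a block, two Z-scores have a continuous joint density that is at most $9^n$ and polynomial in $s$. Their $J_{ij}$ is thus another fixed polynomial $Q_1(s)\le B$. The population lies in $\mathcal M_D$, and

$$J=(1-\beta)Q(s)+\beta Q_1(s),\qquad0\le\beta\le D/p.$$

If $D/p\le c_0$ for a small constant $c_0$, then $dJ/ds\ge c$ on a fixed closed subinterval of $(0,1)$. Choose $s,s'$ there with $|s-s'|=c_1\sqrt{D/p}$. The Kullback–Leibler divergence between the data laws is at most that between the label laws, which is at most $Cc_1^2$. For small $c_1$, Le Cam's two-point inequality gives MSE at least $cD/p$.

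If $D>c_0p$, apply this to the subclass $\mathcal M_{\lfloor c_0p\rfloor}$. ∎

## V. SMOOTHNESS OF Z-SCORE DENSITIES

### A. Z-score representation

Fix a smooth even probability density $w$ supported in $\{1/4\le|b|\le1/2\}$. For a tuple $h=(h_1,\dots,h_n)$ of bounded real $2\pi$-periodic functions, define the even function

$$T[h](u)=\int w(b)\,\frac1{2\pi}\int_0^{2\pi}\prod_kh_k(a+bu_k)\,da\,db.$$

Let $\mathcal H$ be the set of tuples with all $|h_k|\le1$. Let $\mathcal C$ be the convex hull of the functions $g_f$ for densities $f(x)\le B(1+|x|)^{-n-1}$.

**Lemma 3.** *Every $g\in\mathcal C$ can be written as $\int_{\mathcal H}T[h]\,\nu(dh)$, where $\nu$ is a positive measure of mass at most $C$. In particular, $g\le C$.*

*Proof.* It suffices to treat $g_f$. Put $x_k=a+bu_k$. A change of variables in (1) gives

$$g_f(u)=c\int_0^\infty\sigma^{n-1}\int w(b)\int_{\mathbb R}\prod_kf(\sigma x_k)\,da\,db\,d\sigma.$$

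Split the integral according to $x_1\in[z,z+1)$, $z\in\mathbb Z$. Since $|x_k-x_1|<1$, all coordinates then lie in $[z-1,z+2]$. Also $\sum_kx_k^2\ge b^2\ge1/16$ and $|x_1|\ge|z|-1$. Therefore

$$\max_k|x_k|\ge\rho_z:=\frac{1+|z|}{8\sqrt n}.$$

Split again according to the first index $k$ with $|x_k|\ge\rho_z$.

Each resulting integrand is a product of $n$ functions supported in $[z-1,z+2]$. All are bounded by $B$, and one is bounded by $B(1+\sigma\rho_z)^{-n-1}$. Extend them $2\pi$-periodically. Integration over the period $x_1\in[z,z+2\pi)$ gives the original integral, because the first factor forces $x_1\in[z,z+1)$.

Dividing the factors by their bounds gives a tuple in $\mathcal H$. The total weight is at most

$$C\sum_z\int_0^\infty\frac{\sigma^{n-1}\,d\sigma}{(1+\sigma\rho_z)^{n+1}}\le C\sum_z\rho_z^{-n}\le C.\qquad∎$$

### B. The smoothing inequality

Norms on the circle use normalized measure. Put $\Lambda=\mathbb Z^n\cap H$. For trigonometric polynomials,

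$$T[h]=\sum_{m\in\Lambda}\prod_k\hat h_k(m_k)\,e_m,\qquad e_m(u)=\int w(b)e^{ib\,m\cdot u}\,db. \tag{7}$$

**Lemma 4.** *Let $K\ge1$, and let $c_1,\dots,c_n$ be nonnegative sequences in the unit ball of $\ell^2(\mathbb Z)$. Suppose that $\gamma$ is finitely supported in $\{m\in\Lambda:|m|_\infty\ge K\}$ and $|\gamma(m)|\le\prod_kc_k(m_k)$. Then*

$$\Big\|\sum_m\gamma(m)e_m\Big\|^2\le C/K.$$

*The same holds if $w(b)$ is replaced by $bw(b)$.*

*Proof.* Write the inner product as an integral over $u,b,b'$. Substituting $b'=tb$ and $y=bu$ gives

$$\int_Se_m\overline{e_{m'}}=\int_{1/2\le|t|\le2}\int_H\omega_t(y)e^{iy\cdot(m-tm')}\,dy\,dt,$$

where $\omega_t(y)=c|y|^{3-n}\sum_\pm w(\pm|y|)w(\pm t|y|)$. These functions are supported in a fixed annulus and have derivatives of every order bounded uniformly in $t$. This is the only property of $w$ that we use. Since $m-tm'\in H$, integration by parts yields

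$$\Big|\int_Se_m\overline{e_{m'}}\Big|\le C\int_{1/2\le|t|\le2}\prod_k\frac1{1+(m_k-tm'_k)^2}\,dt.$$

Define

$$F_k(s)=\sum_{r\in\mathbb Z}\frac{c_k(r)}{1+(r-s)^2},\qquad a_{k,t}(r)=c_k(r)F_k(tr).$$

Summing freely over $m$ bounds the squared norm in the lemma by

$$C\int_{1/2\le|t|\le2}\ \sum_{m'\in\Lambda,\ |m'|_\infty\ge K}\ \prod_ka_{k,t}(m'_k)\,dt. \tag{8}$$

By Cauchy–Schwarz, $F_k(s)^2\le C\sum_rc_k(r)^2/(1+(r-s)^2)$. Thus $\int F_k^2\le C$, and $\sum_rF_k(tr)^2\le C$ for $|t|\ge1/2$. It follows that

$$\sum_ra_{k,t}(r)\le C,\qquad\int\sum_{|r|\ge K/n}a_{k,t}(r)^2\,dt\le C\sum_{|r|\ge K/n}\frac{c_k(r)^2}{|r|}\le\frac CK. \tag{9}$$

The coordinates of $m'$ sum to zero, so at least two have modulus at least $K/n$. Consider the part of (8) where these are the first two. Once $m'_3,\dots,m'_n$ are fixed, $m'_1$ determines $m'_2$ injectively. Apply Cauchy–Schwarz to the sum over $m'_1$, and sum the other coordinates using the first bound in (9). The result is at most

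$$C\int\prod_{k=1}^2\Big(\sum_{|r|\ge K/n}a_{k,t}(r)^2\Big)^{1/2}dt\le C/K,$$

by the second bound in (9). There are $\binom n2$ choices of the two coordinates. ∎

### C. Approximation

For $j\ge0$, let $V_j$ be the de la Vallée Poussin operator. Its Fourier multiplier is 1 for $|r|\le2^j$, is 0 for $|r|\ge2^{j+1}$, and is linear in between. Its norm on $L^\infty$ is at most 3. We apply it to tuples coordinatewise. For $h\in\mathcal H$,

$$\|T[h]-T[V_jh]\|\le C2^{-j/2},\qquad\|\nabla T[V_jh]\|\le C2^{j/2}. \tag{10}$$

For the first bound, apply Lemma 4 to $T[V_{j'}h]-T[V_jh]$, $j'>j$, with $c_k=|\hat h_k|$ and $K=2^j$. The functions $V_{j'}h_k$ are uniformly bounded and converge to $h_k$ in $L^1$. Hence $T[V_{j'}h]\to T[h]$ uniformly as $j'\to\infty$.

For the second bound, differentiation of (7) in $u_k$ multiplies the coefficients by $im_k$ and replaces $w(b)$ by $bw(b)$. By Lemma 4, the shell $2^r\le|m|_\infty<2^{r+1}$ contributes at most $C2^{r/2}$. Sum over $0\le r\le j$.

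## VI. ESTIMATION OF $J$

### A. Bias and variance of the kernel estimator

We prove Theorem 2. Let $(u,v)$ be uniform among pairs in $S$ at angle at most $\theta$, and put $[g]^2=E(g(u)-g(v))^2$. Then $[g]\le2\|g\|$. For smooth $g$ we also have $[g]\le\theta\|\nabla g\|$, because the point at any fixed fraction of the geodesic from $u$ to $v$ is uniform on $S$.

Apply (10) with $2^j\asymp1/\theta$, and then Lemma 3. This gives $[g]\le C\sqrt\theta$ for all $g\in\mathcal C$. As in [5], the bias is quadratic in this modulus of continuity:

$$\left|J_{ij}-\frac{\Pr(|r_{ij}|\ge\cos\theta)}{P_0(\theta)}\right|=\tfrac12\big|E(g_i(u)-g_i(v))(g_j(u)-g_j(v))\big|\le C\theta.$$

Since the $g_i$ are bounded, each summand of $\hat J_\theta$ has variance at most $C/P_0(\theta)$. Two summands sharing exactly one index have covariance at most $C$, and disjoint pairs are independent. Therefore

$$\operatorname{Var}\hat J_\theta\le C(p^{-2}\theta^{2-n}+p^{-1}).\qquad∎$$

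### B. A minimum distance estimate

We now work in $\mathcal M_D$ and use the minimum distance principle of [12]. Put $N=p/D$, and let $j_*$ be the largest integer with $2^{j_*}\le\sqrt N$. Define

$$\mathcal F=\{T[V_{j_*}h]:h\in\mathcal H\},\qquad\Delta(g)=\sup_{\eta\in\mathcal F}\Big|\langle g,\eta\rangle-\frac1p\sum_i\eta(U_i)\Big|.$$

Fix an $L^2$-dense sequence in $\mathcal C$. Let $\tilde g$ be its first member with $\Delta(\tilde g)\le\inf_{\mathcal C}\Delta+N^{-1/2}$. The estimator is

$$\tilde J=\|\tilde g\|^2.$$

Write $\bar g=p^{-1}\sum_ig_i\in\mathcal C$ and $W=\Delta(\bar g)$. Fewer than $pD$ pairs are edges, and all $J_{ij}$ and $\langle g_i,g_j\rangle$ are bounded. Hence

$$\big|J-\|\bar g\|^2\big|\le C/N. \tag{11}$$

### C. Stochastic error

**Lemma 5.** *For $x\ge1$, $\Pr(W>CxN^{-1/2})\le e^{-x}$.*

*Proof.* For a bounded even function $\eta$, put $Y_i=\eta(U_i)-E\eta(U_i)$ and $\mathbb G\eta=p^{-1}\sum_iY_i$. Then $W=\sup_{\mathcal F}|\mathbb G\eta|$.

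*Step 1: a single function.* Following [13], color the dependency graph with $D$ colors and apply Hölder's inequality across the color classes. For $|\lambda|D\max_i\|Y_i\|_\infty\le1$, this gives

$$Ee^{\lambda\sum_iY_i}\le\exp\Big(\lambda^2D\sum_iEY_i^2\Big).$$

Since $EY_i^2\le C\|\eta\|^2$ by Lemma 3,

$$\Pr(|\mathbb G\eta|>y)\le2\exp\left(-\frac{cNy^2}{\|\eta\|^2+y\|\eta\|_\infty}\right). \tag{12}$$

*Step 2: a single scale.* Fix an integer $s$ with $2^s\ge4n$. For $s\le j\le j_*$, put $\tau_j^2=2^j/\sqrt N$. Consider tuples $h$ of real trigonometric polynomials of degree less than $2^{j+1}$, with two distinguished positions. In those positions require the spectrum to lie in $\{|r|>2^{j-s}\}$, and use the norm $\max(\|h_k\|_2,\tau_j\|h_k\|_\infty)$. In the other positions use $\|h_k\|_\infty$.

Let $Z_j$ be the supremum of $\sqrt N|\mathbb GT[h]|$ over the product of the unit balls and over all choices of the two positions. On these balls, Lemma 4 and the definition of $T$ give

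$$\|T[h]\|^2\le C2^{-j},\qquad\|T[h]\|_\infty\le\tau_j^{-2}=2^{-j}\sqrt N.$$

By (12), $\Pr(\sqrt N|\mathbb GT[h]|>x)\le2e^{-c2^jx}$ for $x\ge1$.

Each space has dimension less than $2^{j+2}$, so its unit ball has a $1/(2n)$-net of size at most $(1+4n)^{2^{j+2}}$. The norm of an $n$-linear form is at most twice its maximum modulus on the product of these nets. Thus $\Pr(Z_j>2x)\le\exp(2^j(C-cx))$. Summing over $j$ gives

$$\Pr\Big(\max_jZ_j>Cx\Big)\le\tfrac12e^{-x},\qquad x\ge1. \tag{13}$$

*Step 3: summing the scales.* For $h\in\mathcal H$, split each $V_jh_k$ into low, middle and high parts:

$$V_jh_k=V_{j-s}h_k+(V_{j-1}-V_{j-s})h_k+(V_j-V_{j-1})h_k.$$

The difference $T[V_jh]-T[V_{j-1}h]$ is a sum of at most $3^n$ terms, each with a high part. A term with one high part and $n-1$ low parts vanishes by (7). Indeed, the high frequency exceeds $2^{j-1}$ in modulus, while the moduli of the others sum to less than $n2^{j-s+1}\le2^{j-1}$.

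Every remaining term therefore has two middle or high parts. All parts have supremum norm at most 6, and the middle and high parts have squared $L^2$ norm at most

$$\epsilon_j^2=\sum_k\ \sum_{2^{j-s}<|r|<2^{j+1}}|\hat h_k(r)|^2.$$

Consequently,

$$\big|\mathbb G(T[V_jh]-T[V_{j-1}h])\big|\le CN^{-1/2}Z_j(\epsilon_j^2+\tau_j^2).$$

Parseval's identity gives $\sum_j\epsilon_j^2\le n(s+1)$, and $\sum_{j\le j_*}\tau_j^2\le2$. The sum over all scales is thus at most $CN^{-1/2}\max_jZ_j$, uniformly in $h$.

It remains to treat $T[V_{j_0}h]$ with $j_0=\min(j_*,s-1)$. By (7), it combines at most $C$ fixed functions $e_m$ with coefficients of modulus at most 1. Each $e_m$ is real, even and bounded by 1. Since $|\mathbb Ge_m|\le2$, (12) gives $\Pr(|\mathbb Ge_m|>y)\le2e^{-cNy^2}$ for all $y>0$. Together with (13), this proves the lemma. ∎

### D. The upper bound in Theorem 3

Put $\delta=\tilde g-\bar g$. The definition of $\tilde g$ gives

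$$\sup_{\eta\in\mathcal F}|\langle\delta,\eta\rangle|\le2W+N^{-1/2}.$$

By (10), each $T[h]$ with $h\in\mathcal H$ is within $CN^{-1/4}$ of $\mathcal F$ in $L^2$. Lemma 3 then shows that, for every $g\in\mathcal C$,

$$|\langle\delta,g\rangle|\le C\left(W+N^{-1/2}+N^{-1/4}\|\delta\|\right). \tag{14}$$

Apply (14) to $\tilde g$ and $\bar g$ and subtract. The resulting quadratic inequality gives $\|\delta\|^2\le C(W+N^{-1/2})$. Now apply (14) to the same two functions and add:

$$\big|\tilde J-\|\bar g\|^2\big|=|\langle\delta,\tilde g+\bar g\rangle|\le C(W+N^{-1/2}).$$

Lemma 5 and (11) prove (2). Integrating that tail bound gives MSE at most $CD/p$. ∎

## VII. CONCLUSION

For fixed $n$ and independent variables satisfying a density envelope, $p^{-4/n}+p^{-1}$ is the best worst-case MSE rate for estimators of fixed order. The kernel estimator of [1] attains it without any smoothness assumption. Using the i.i.d. structure of the samples removes the first term, and on $\mathcal M_D$ the minimax MSE is of order $D/p$, with no logarithmic factor.

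Three questions remain. We have not shown that $\tilde J$ is computable in polynomial time. We have not shown that the exponent $12/(n+4)$ in Theorem 1(b) is sharp. Finally, Theorem 3 uses a dependency graph, and we do not know whether the coefficient $\delta_p$ of [1] can take its place.
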